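# Limit Laws for the Number of Stable States in Random Higher Order Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks of $n$ polynomial threshold elements with symmetric Gaussian interactions of degree $2\le d_n=o(n)$ are considered. The limiting distribution of the number of fixed points is determined for every nonnegative margin of stability. This number is concentrated and asymptotically normal whenever its mean diverges, and it obeys a Poisson law whenever its mean is bounded. The largest margin in the network is located to relative accuracy $1/n$ and has Gumbel fluctuations. At zero margin the results answer a question of Baldi and Venkatesh, and the order of the variance depends on the parity of the degree.**

***Index Terms*—Neural networks, spin glasses, fixed points, central limit theorem, Poisson approximation, Wiener chaos.**

## I. INTRODUCTION

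A recurrent network of threshold elements with symmetric interactions moves downhill on an energy surface until it reaches a fixed point [2]. When the elements threshold a polynomial of degree $d$ with random coefficients, the surface is that of the Ising $(d+1)$-spin glass. It is then natural to ask how many fixed points a typical network has, and how stable they are.

Baldi and Venkatesh [1, Theorem 1] studied the *expected* number of fixed points with a given margin of stability, for degrees $d_n=o(n)$. They showed that it is exponentially large below a critical range of margins and exponentially small above it. A large mean does not imply that a typical network has even one such fixed point. They left open the distribution of the count and, in particular, whether it satisfies a central limit theorem, as it does in the random energy model [11]. Informally, our main result is the following.

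> For every degree $2\le d_n=o(n)$ and every nonnegative margin, the number of stable states is asymptotic to its mean, with Gaussian fluctuations, as soon as the mean tends to infinity. When the mean stays bounded, the number of stable states is asymptotically Poisson, once states related by a global sign symmetry are identified.

Most earlier work concerns the mean [3]–[6]. McKenna and Wu [7] recently computed its exponential rate for mixed models of fixed degree, and they note that their method gives only the nonexistence side of the threshold. The existence side has been obtained for pair interactions ($d=1$) by Minzer, Sah, and Sawhney [8], for binary weights, and by Dandi, Gamarnik, and Zdeborová [9], who allow $o(n)$ exceptional nodes. Both papers use a numerically verified second moment inequality, and neither gives a limit law. For the spherical model of fixed degree, Subag [12] proved concentration of the number of low-lying critical points, and Subag and Zeitouni [13] proved a Poisson law for the lowest ones. We know of no published limit law for the networks considered here.

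Our basic tool is the Hermite (Wiener chaos) expansion of the count. Its terms of orders two, three, and four supply the Gaussian fluctuations. Bovier and Schertzer [14] found polynomials of the same orders, and the same dependence on parity, in the high temperature free energy. The second order term vanishes at zero margin, much as it does for nodal lengths of random waves [15]. Near the threshold, terms of very high order contribute Poisson noise, which we extract by slightly perturbing the weights. Small perturbations are also used, differently, in [13]. The argument rests on a second moment inequality, which we prove without computer assistance for all degrees. Its symmetrization by log-concavity follows [10] and [8].

Section II defines the model. Section III develops the expansion and gives the main theorem and its corollaries. Section IV treats margins near the threshold. The estimates for pairs of states are proved in two appendixes.

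Throughout, $n$ is large, $C$ denotes a constant independent of $n$, and logarithms are natural. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\psi=\varphi/\Phi$. Recall that $\psi'(t)=-\psi(t)(\psi(t)+t)$ lies in $(-1,0)$ and tends to $-1$ as $t\to-\infty$. The Hilbert–Schmidt norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{\rm op}$.

## II. POLYNOMIAL THRESHOLD NETWORKS

Let $d=d_n$, $p=d+1$, and $M=\binom np$. The letter $I$ ranges over the $p$-subsets of $\{1,\dots,n\}$. For a state $u\in\{-1,1\}^n$ put $u_I=\prod_{i\in I}u_i$.

*Definition 1:* The *random homogeneous network of degree $d$* has i.i.d. $\mathcal N(0,1)$ weights $w=(w_I)$ and the asynchronous update rule $u_i\mapsto\operatorname{sgn}\sum_{I\ni i}w_Iu_{I\setminus\{i\}}$.

*Definition 2:* For $\mathcal B\ge0$, a state $u$ is *$\mathcal B$-stable* if $\sum_{I\ni i}w_Iu_I>\mathcal B$ for every $i$. We write $Z$ for the number of $\mathcal B$-stable states and $F=\mathbf EZ$.

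When $p$ is even, $u$ and $-u$ are stable together. Accordingly, set $\kappa=2$ for even $p$ and $\kappa=1$ for odd $p$. Define
$$\sigma^2=\binom{n-2}{d},\qquad c_n=\frac{nd}{n-d-1},\qquad \gamma=\frac{\mathcal B}{\sigma},\qquad X_i(u)=\frac1\sigma\sum_{I\ni i}w_Iu_I .$$
Then $\sigma^2(1+c_n)=p^2M/n$. The margins in [1, Theorem 1] are $\gamma=\beta\sqrt{c_n}$. Let $A_u=A_u(\gamma)$ be the event $\{\min_iX_i(u)>\gamma\}$, and let $P=P(\gamma)$ be its probability, so that $F=2^nP$.

The vector $X(u)$ has covariance $\Sigma_0=\mathrm{Id}+(c_n/n)\mathbf 1\mathbf 1^T$. Its standardization is
$$x(u)=\Sigma_0^{-1/2}X(u)=\sum_Iw_Iu_IW_I ,$$
where $W_I\in\mathbb R^n$ are deterministic vectors. By symmetry $|W_I|^2=n/M$ and $\langle e,W_I\rangle=M^{-1/2}$, where $e=\mathbf 1/\sqrt n$. Up to sign, the normalized energy is
$$\mathcal E(u)=M^{-1/2}\sum_Iw_Iu_I=\langle e,x(u)\rangle=\frac{\sum_iX_i(u)}{\sqrt{n(1+c_n)}} .$$
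Finally, $w^r=rw+\sqrt{1-r^2}\,w'$, with $w'$ an independent copy of $w$, and $A_u^r$ is the event $A_u$ for the weights $w^r$.

## III. THE NUMBER OF STABLE STATES

The lemmas and propositions below assume that
$$2\le d_n=o(n),\qquad \gamma\ge0,\qquad \liminf F>0. \tag{H}$$
Then $d\le c_n\le2p$ and $\log(1/P)\le n$. Put $\nu=n^2/M$. Since $(n/p)^p\le M\le(en/p)^p$ and $M\ge\binom n3$,
$$C^p=M^{o(1)},\qquad \nu\le CM^{-1/3},\qquad \log M=o(n). \tag{1}$$
Call a quantity *negligible* if it is $O(M^{-K})$ for every fixed $K$. For instance, $e^{-\Omega(n)}$ is negligible.

### A. A Single State

Let $T\sim\mathcal N(-\gamma,c_n/n)$. As in [1], [5], the vector $(X_i-\gamma)_i$ has the law of $(T+G_i)_i$, where the $G_i$ are standard normals independent of each other and of $T$. Hence
$$Q(y):=\mathbf P\{X_i+y_i>\gamma\text{ for all }i\}=\mathbf E\prod_i\Phi(T+y_i).$$
The function $Q$ is symmetric. It is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [16]. Let $\mathbf E^*$ denote expectation for the law of $T$ reweighted by $\Phi(T)^n/P$, and set
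$$\omega=-\frac{P'(\gamma)}{P(\gamma)}=n\mathbf E^*\psi(T),\quad h=\gamma\sqrt{\frac n{1+c_n}},\quad m=\omega\sqrt{\frac{1+c_n}n},\quad \Theta=\gamma\omega=hm .$$

*Proposition 1:*

a) At every margin, $0\le-(\log P)''\le n/(1+c_n)$.

b) Given $A_{\mathbf 1}$, the vector $w$ has mean $\bar w=mM^{-1/2}\mathbf 1$, and $\mathbf E[e^{\langle\theta,w-\bar w\rangle}\mid A_{\mathbf 1}]\le e^{|\theta|^2/2}$ for all $\theta$. Moreover, $h\le m\le\sqrt{2n}$.

c) $\mathbf P\{X_i(u)\le\gamma+y\mid A_u\}\le y\omega/n+y^2$ for $y\ge0$.

d) $\mathbf P(A_u^r\mid A_u)\le 2/(\omega\sqrt{1-r})$ for $0\le r<1$.

*Proof:* A shift of the mean gives
$$\mathbf E[e^{\langle\theta,w\rangle};A_{\mathbf 1}]=e^{|\theta|^2/2}Q(y),\qquad y_i=\sigma^{-1}\sum_{I\ni i}\theta_I.$$
The left side is log-convex and $Q$ is log-concave. Taking $\theta$ parallel to $\mathbf 1$ gives a). Differentiating at zero gives $\bar w$, and the tangent bound for $\log Q$ gives the exponential inequality. We have $m=\mathbf E[\mathcal E(\mathbf 1)\mid A_{\mathbf 1}]$ and $\mathcal E(\mathbf 1)>h$ on $A_{\mathbf 1}$. Jensen's inequality gives $e^{m^2}\le e^{m^2/2}/P$. This proves b).

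The probability in c) equals $\mathbf E^*[1-\Phi(T-y)/\Phi(T)]$. This is at most $y\mathbf E^*\psi(T-y)\le y(\omega/n+y)$.

For d), represent the two vectors of fields as $\sqrt{(1+r)/2}\,X\pm\xi$, where $\xi$ is an independent copy of $\sqrt{(1-r)/2}\,X$. Since $\gamma\ge0$, the two events together force $X_i>\gamma+|\xi_i|$ for all $i$. By symmetry and log-concavity of $Q$, the probability of this given $\xi$ is at most
$$P\Big(\gamma+\frac1n\sum_i|\xi_i|\Big)\le P\exp\Big(-\frac\omega n\sum_i|\xi_i|\Big)\le\frac Pn\sum_ie^{-\omega|\xi_i|}.$$
The density of $\xi_i$ is at most $(\pi(1-r))^{-1/2}$, and d) follows. □

Since $c_n\ge2$, we have $P(0)\ge\Phi(-\sqrt{n/8})\,\Phi(1/2)^n\ge e^{-n/2}$. Concavity gives $\Theta\ge\log(P(0)/P(\gamma))$. Together with $h\le m\le\sqrt{2n}$, this shows that
$$\log F=o(n)\quad\Longrightarrow\quad \Theta\ge\frac n6,\qquad h\ge\frac{\sqrt n}9,\qquad \frac{\omega^2}n\to\infty,\qquad\frac\gamma\omega\to0. \tag{2}$$

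### B. Pairs of States

The joint law of $x(u)$ and $x(v)$ depends only on $\tau=(u_iv_i)_i$. Their cross-covariance is $R_\tau=\sum_I\tau_IW_IW_I^T$. Define
$$q=\frac1n\sum_i\tau_i,\qquad \eta_\tau^2=n^2\langle e,R_\tau e\rangle^2+n|R_\tau e|^2+\|R_\tau\|^2,\qquad g_\tau(r)=\frac{\mathbf P(A_{\mathbf 1}\cap A^r_\tau)}{P^2}.$$
Let $\mathbf E_\tau$ denote the uniform average over $\tau$. Orthogonality of the monomials $\tau_I$ gives $\mathbf E_\tau R_\tau=0$ and $\mathbf E_\tau\eta_\tau^2=3\nu$.

Call $\tau$ *trivial* if $\tau=\mathbf 1$, or if $\tau=-\mathbf 1$ and $p$ is even. Call it *regular* if $|q|\le q_0$ and $\eta_\tau\le\eta_0/3$. Here $\eta_0$ and $q_0\le1/3$ are positive absolute constants fixed in Appendix A. All other $\tau$ are *exceptional*. Lemmas 1 and 3 are proved in Appendix A, and Lemma 2 in Appendix B.

*Lemma 1:* Let $g_{\tau,k}$ be the Taylor coefficients of $g_\tau$ at zero. The following hold uniformly in $r\in[0,1]$.

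a) For fixed $k\ge2$, $\mathbf E_\tau\eta_\tau^k\le\nu^{k/2}M^{o(1)}$. For all $\tau$ and $k$, $|g_{\tau,k}|\le C_k\eta_\tau^k$.

b) For regular $\tau$, $g_\tau(r)\le C$ and $|g_\tau(r)-\sum_{k\le4}g_{\tau,k}r^k|\le C\eta_\tau^5$.

c) The fraction of $\tau$ that are not regular is negligible. So is $\mathbf E_\tau[g_\tau(r);\ \tau\text{ exceptional},\ |q|\le q_0]$.

*Lemma 2:* $\mathbf E_\tau[g_\tau(1);\ \tau\text{ nontrivial},\ |q|>q_0]\le e^{-\Omega(n)}$.

*Lemma 3:* Let $x'(u)$ be formed from an independent copy of $w$. Suppose $f_u=f(x(u),x'(u))$ satisfies $|f_u|\le1$ and vanishes off $A_u$. Then, uniformly in $f$,
$$\operatorname{var}\sum_uf_u\le C\,\mathbf E[f_u^2\mid A_u]\,(F+F^2\nu)+o(F^2\nu).$$

### C. Terms of Low Order

Write $Z=F+\sum_{k\ge1}Z_k$, where $Z_k$ is the projection of $Z$ onto the Hermite polynomials of total degree $k$ in $w$. Its symmetric kernel and its variance are
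$$K_k(I_1,\dots,I_k)=\partial_{\theta_{I_1}}\cdots\partial_{\theta_{I_k}}\mathbf EZ(w+\theta)\big|_{\theta=0},\qquad V_k=\|K_k\|^2/k!.$$
Summing over states shows that $K_k$ vanishes unless every node lies in an even number of the sets $I_j$. In particular $Z_1=0$. When this parity condition holds, differentiation of $Q$ gives
$$K_k(I_1,\dots,I_k)=F\sigma^{-k}\,\mathbf E^*\sum_{\mathcal P}\prod_{S\in\mathcal P}\Big|\bigcap_{j\in S}I_j\Big|\,\psi^{(|S|-1)}(T), \tag{3}$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,k\}$. Put $Y=Z_2+Z_3+Z_4$ and $V=V_2+V_3+V_4$.

*Proposition 2:*

a) $V_2=F^2\Theta^2/(2M)$, and $V_k\le F^2\nu^{k/2}M^{o(1)}$ for fixed $k$. In particular $V=o(F^2)$.

b) $V_4\ge F^2\nu^2M^{-o(1)}$.

c) $\operatorname{var}(Z-Y)=\kappa F+o(V)$.

d) $Y/\sqrt V$ converges in law to $\mathcal N(0,1)$.

*Proof:* a) By (3), $Z_2$ is a multiple of $|w|^2-M$, which has variance $2M$. Weights of variance $v$ give the mean $2^nP(\gamma/\sqrt v)$. Differentiating once and twice at $v=1$ yields
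$$\mathbf E[Z(|w|^2-M)]=F\Theta,\qquad \mathbf E[ZH]=F\big(\Theta^2+\gamma^2(\log P)''-3\Theta\big). \tag{4}$$
Here $H=(|w|^2-M)^2-4|w|^2+2M$ is the radial Hermite polynomial of degree four, with variance $8M(M+2)$. The first identity gives $V_2$. Next,
$$\sum_{k\ge1}r^kV_k=\operatorname{cov}(Z(w),Z(w^r))=F^2\,\mathbf E_\tau[g_\tau(r)-1].$$
Hence $V_k=F^2\mathbf E_\tau g_{\tau,k}$, and Lemma 1 a) applies.

b) Consider ordered quadruples of sets that cover each of their nodes exactly twice. Such a quadruple has a type $(a,b,c)$ with $a+b+c=p$, where
$$|I_1\cap I_2|=|I_3\cap I_4|=a,\quad |I_1\cap I_3|=|I_2\cap I_4|=b,\quad |I_1\cap I_4|=|I_2\cap I_3|=c.$$
The number of quadruples of this type is
$$\frac{n!}{(n-2p)!\,(a!\,b!\,c!)^2}\ge M\binom{n-p}p\ge2^{-p}M^2 .$$
For each of them, (3) reads
$$K_4=F\sigma^{-4}\,\mathbf E^*\big[p^4\psi^4+2p^3\psi^2\psi'+(a^2+b^2+c^2)\psi'^2\big]. \tag{5}$$
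For the types $(p-1,1,0)$ and $(p-2,1,1)$ these expectations differ by $(2p-4)\mathbf E^*\psi'^2$. One of them therefore has modulus at least $\mathbf E^*\psi'^2$.

The reweighted probability of $T>2\sqrt p$ is at most $e^{-n}/P=o(1)$, and $|\psi'|\ge C^{-p}$ on $(-\infty,2\sqrt p]$. So $\mathbf E^*\psi'^2\ge C^{-p}$. Since $\sigma^2\le pM/n$, we obtain $V_4\ge C^{-p}F^2\nu^2$.

c) By b) and (1), $F^2\nu^{5/2}M^{o(1)}=o(V)$. Apply Lemma 1, using $\eta_\tau\le2n$ to bound the Taylor coefficients when $\tau$ is not regular. This gives, uniformly in $r\in[0,1]$,
$$\sum_{k\ge5}r^kV_k=\kappa F\,\mathbf P(A^r_{\mathbf 1}\mid A_{\mathbf 1})+F^2\,\mathbf E_\tau[g_\tau(r);\ \tau\text{ nontrivial},\ |q|>q_0]+o(V). \tag{6}$$
Take $r=1$ and use Lemma 2.

d) We use the following theorem [17], [18]. Take finitely many sequences of unit variance Hermite sums, of distinct fixed degrees $k\ge2$. For $0<j<k$, view each kernel as a matrix $B$ with rows indexed by $j$ arguments and columns by the other $k-j$. If $\|BB^T\|\to0$ for all these matrices, then the sums converge jointly to independent standard normals. Since $\|BB^T\|\le\|B\|_{\rm op}\|B\|$, it suffices to check that $\|B\|_{\rm op}=o(\|B\|)$. Terms that vanish identically are omitted.

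By Proposition 1, $\gamma^2|(\log P)''|\le h^2\le\Theta\le2n$. By (4), the projection of $Z_4$ on $H$ has variance at most $CF^2\Theta^2n^2/M^2\le C\nu V_2=o(V)$. Subtract this projection. The remaining fourth order kernel $K$ satisfies $\sum_{I,J}K(I,I,J,J)=0$.

All three kernels are invariant under permutations and sign changes of the nodes. An invariant $M\times M$ matrix is diagonal, by sign changes, and hence scalar, by permutations. Thus for $j=1$ the matrix $BB^T$ is scalar, and $\|B\|^2_{\rm op}=\|B\|^2/M$. Transposition covers $j=k-1$.

Only $k=4$, $j=2$ remains. Here $B$ is a symmetric operator on $M\times M$ matrices that commutes with the symmetries. The matrix $B(\mathrm{Id})$ is scalar with trace zero, so it vanishes. Each eigenspace with nonzero eigenvalue is therefore an invariant subspace orthogonal to $\mathrm{Id}$. We claim it has dimension at least $n-1$.

Sign changes act on the entry $(I,J)$ by the character $u_{I\triangle J}$. If a character $u_D$ with $D\ne\emptyset$ occurs in the eigenspace, so do all its $\binom n{|D|}\ge n$ permuted copies (note that $|D|\le2p<n$). Otherwise the eigenspace consists of diagonal matrices of trace zero. The nonconstant irreducible components of the permutation representation on $p$-subsets have dimensions $\binom ni-\binom n{i-1}\ge n-1$, $1\le i\le p$ [19]. This proves the claim, and so $\|B\|_{\rm op}^2\le\|B\|^2/(n-1)$. □

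### D. Limit Laws

Put $s^2=\kappa F+V$, so that $\operatorname{var}Z\sim s^2$ by Proposition 2. The next result, proved in Section IV, says that near the threshold $Z$ behaves like a sum of independent Poisson and Gaussian parts.

*Proposition 3:* If $\log F=o(n)$, then for every fixed real $\theta$,
$$\mathbf Ee^{i\theta(Z-F)/s}-\exp\Big\{\frac F\kappa\Big(e^{i\theta\kappa/s}-1-\frac{i\theta\kappa}s\Big)-\frac{\theta^2V}{2s^2}\Big\}\to0 .$$

**Theorem 1:** Let $2\le d_n=o(n)$, and let $\mathcal B=\mathcal B_n\ge0$ be any sequence of margins.

a) If $F\to\infty$, then $Z/F\to1$ in $L^2$, and
$$\sup_y\Big|\mathbf P\Big\{\frac{Z-F}{\sqrt{\operatorname{var}Z}}\le y\Big\}-\Phi(y)\Big|\to0 .$$

b) If $F$ is bounded, then the total variation distance between the law of $Z/\kappa$ and the Poisson law of mean $F/\kappa$ tends to zero.

*Proof:* If $F\to\infty$, then $\operatorname{var}Z\sim\kappa F+V=o(F^2)$. For the limit laws we may pass to subsequences on which $\kappa$ is constant and one of the following cases holds.

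*Case 1: $F\ge e^{\Omega(n)}$.* Proposition 2 b) and (1) give $F=o(V)$. Thus $\operatorname{var}(Z-Y)=o(V)$, and Proposition 2 d) applies.

*Case 2: $F\to\infty$ and $\log F=o(n)$.* Here $s\to\infty$, and the exponent in Proposition 3 is $-\theta^2/2+O(F/s^3)\to-\theta^2/2$.

*Case 3: $F$ has a finite limit.* If the limit is zero, use Markov's inequality. Otherwise $V\to0$, $s$ has a positive limit, and Proposition 3 gives convergence of $Z/\kappa$ to the Poisson law. On the integers, convergence in law implies convergence in total variation. □

The theorem locates the largest margin actually present in the network,
$$\mathcal B_{\max}=\max_u\min_i\sum_{I\ni i}w_Iu_I .$$

*Corollary 1:* Let $2\le d_n=o(n)$. Let $\mathcal B^*$ be the unique margin at which $F=\kappa$, and let $\Theta^*$ be the value of $\Theta$ there. Then $n/6\le\Theta^*\le2n$, and for every real $y$,
$$\mathbf P\{\mathcal B_{\max}\le\mathcal B^*(1+y/\Theta^*)\}\to\exp(-e^{-y}).$$

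*Proof:* We have $\mathcal B^*>0$ because $P(0)\ge e^{-n/2}$. The bounds on $\Theta^*$ come from (2) and Proposition 1 b). The displayed margin corresponds to $\gamma^*+y/\omega^*$. There Proposition 1 a) gives $\log(F/\kappa)=-y+O(y^2/m^{*2})$, and $m^{*2}\ge\Theta^*$. Apply Theorem 1 b) to the event $Z=0$. □

The variance can be made explicit in the two cases of greatest interest.

*Corollary 2:* Assume (H), with $\gamma=\beta\sqrt{c_n}$ and $\beta$ bounded away from zero. Then $\Theta$ is of order $n$ and
$$\operatorname{var}Z\sim\kappa F+F^2\Theta^2/(2M).$$

*Proof:* We have $2n\ge\Theta\ge h^2\ge2\beta^2n/3$, so $V\sim V_2$ by Proposition 2 a). □

*Corollary 3:* For $2\le d_n=o(n)$, the total number of fixed points ($\mathcal B=0$) is asymptotically normal. If $d$ is fixed, let $t$ solve $t=d\psi(t)$ and put $\lambda=\psi(t)$. Then
$$\frac{\operatorname{var}Z}{F^2}\sim\begin{cases}\dfrac{\lambda^6}{24}\Big(\dfrac{p\cdot p!}{(p/2)!}\Big)^3\,n^{3-3p/2},&p\text{ even},\\[3mm] \dfrac{\lambda^8(p!)^4}{6}\displaystyle\sum_{a+b+c=p}\Big(\frac{ab+bc+ca}{a!\,b!\,c!}\Big)^2\,n^{4-2p},&p\text{ odd},\end{cases}$$
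where the sum is over ordered triples of nonnegative integers.

*Proof:* Here $F\ge e^{\Omega(n)}$ and $V_2=0$, so Theorem 1 a) applies and $\operatorname{var}Z\sim V_3+V_4$. For fixed $d$ we have $\sigma^2\sim n^d/d!$. By Laplace's method the expectations in (3) converge to their values at $T=t$, where $\psi'=-p\lambda^2$.

For even $p$, asymptotically $n^{3p/2}/((p/2)!)^3$ ordered triples satisfy the parity condition. Each has
$$K_3=F\sigma^{-3}\mathbf E^*[p^3\psi^3+\tfrac32p^2\psi\psi']\sim-\tfrac12F\sigma^{-3}p^3\lambda^3 .$$
The term $V_4=O(F^2n^{4-2p})$ is of smaller order.

For odd $p$, no triple satisfies the parity condition. Only $O(n^{2p-1})$ admissible quadruples have a node in all four sets. For the others, the expectation in (5) tends to $-2p^2\lambda^4(ab+bc+ca)$. Summing squares gives both formulas. □

*Remark:* The restriction $d\ge2$ is needed in Theorem 1 a). The formula for $V_2$ also holds for $d=1$. There it shows that $\operatorname{var}Z/F^2$ stays away from zero for every fixed $\beta>0$.

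## IV. MARGINS NEAR THE THRESHOLD

We now prove Proposition 3. The idea is to reveal all but a small Gaussian component of the weights. This leaves a list of candidate states, each with a bounded number of undecided constraints, and these constraints are nearly independent.

By (2) and Proposition 2 a), $F+F^2\nu\le Cs^2$. Fix $\epsilon\in(0,1)$ and write
$$w=rw^{(0)}+\delta w^{(1)},\qquad \delta=\frac1{\epsilon\omega}\to0,\qquad r=\sqrt{1-\delta^2},$$
where $w^{(0)},w^{(1)}$ are independent standard Gaussian vectors with fields $X^{(0)},X^{(1)}$. Below, $C$ does not depend on $\epsilon$, and $o(\cdot)$ refers to $n\to\infty$ with $\epsilon$ fixed.

### A. Candidate States

For positive constants $b,b',l$, put
$$\mathcal C_u=\{\min_iX_i^{(0)}(u)>\gamma-b/\omega\},\qquad J_u=\{i:X^{(0)}_i(u)\le\gamma+b'/\omega\}.$$
Call $u$ a *candidate* if $\mathcal C_u$ occurs and $|J_u|\le l$. Let $\xi_u$ indicate that $u$ is a candidate and that $X_i(u)>\gamma$ for all $i\in J_u$. Put $Z'=\sum_u\xi_u$. We claim that the constants can be chosen, depending on $\epsilon$, so that
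$$\mathbf E|\xi_u-1_{A_u}|\le\epsilon P,\qquad \operatorname{var}(Z-Z')\le\epsilon s^2. \tag{7}$$

The margin $\gamma-b/\omega$ is nonnegative by (2), so it satisfies (H). By concavity, $P\le\mathbf P(\mathcal C_u)\le e^bP$, and $-P'/P$ is at most $\omega$ at this margin. Let $\chi(y)=y+y^2$. At either margin, Proposition 1 c) and (2) show that, conditionally on stability, a given field lies within $y/\omega$ of the margin with probability at most $\chi(y)/n$.

Let $G$ be standard normal. There are three ways in which $\xi_u$ can differ from $1_{A_u}$. In bounding them we use $\omega\gamma(1/r-1)\to0$, which follows from (2).

1. *$A_u$ occurs and $\mathcal C_u$ fails.* Write $X^{(0)}=rX+\delta X'$ with $X'$ an independent copy of $X$. For some $i$ we have $\omega(X_i-\gamma)\le1-b+2|X_i'|/\epsilon$. The probability is at most $P\,\mathbf E\chi\big((1-b+3|G|/\epsilon)_+\big)$.

2. *$\mathcal C_u$ occurs and $X_i\le\gamma$ for some $i\notin J_u$.* Then $b'<\omega(X_i^{(0)}-\gamma)\le1+2|X^{(1)}_i|/\epsilon$. The probability is at most $e^bP\,\mathbf E[\chi(b+1+3|G|/\epsilon);\ 1+3|G|/\epsilon>b']$.

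3. *$\mathcal C_u$ occurs and $|J_u|>l$.* The probability is at most $e^bP\chi(b+b')/l$.

Choose $b$, then $b'$, then $l$ large. The first probability becomes an arbitrarily small multiple of $P$, and the other two become arbitrarily small multiples of $e^{-b}P$.

Now split $\xi_u-1_{A_u}$ into its parts off and on $\mathcal C_u$. Apply Lemma 3 to the first part with weights $w$ and margin $\gamma$. Apply it to the second with weights $w^{(0)}$ and margin $\gamma-b/\omega$. This proves (7).

Let $\pi_u=\mathbf E[\xi_u\mid w^{(0)}]$. Proposition 1 d), with correlation $r^2$, gives $\mathbf E[\mathbf P(A_u\mid w^{(0)})^2]\le2\epsilon P$. Hence, by (7) and the Cauchy–Schwarz inequality,
$$\mathbf E\sum_u\pi_u^2\le4\epsilon F,\qquad \mathbf E\sum_u\pi_u^{3/2}\le3\sqrt\epsilon\,F. \tag{8}$$

### B. The Conditional Mean and the Linear Term

We first bound (6) for the present value of $r$. Let $\gamma'=\gamma-n^{2/3}/\omega$, which is nonnegative by (2). Except with probability $e^{-\Omega(n^{4/3})}$, the independent noise in $w^r$ contributes at most $\gamma-\gamma'$ to each field of $\tau$. Thus
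$$\mathbf P(A_{\mathbf 1}\cap A_\tau^r)\le\mathbf P\big(A_{\mathbf 1}(\gamma')\cap A_\tau(\gamma')\big)+e^{-\Omega(n^{4/3})}.$$
Since $P(\gamma')\le e^{n^{2/3}}P$, Lemma 2 at margin $\gamma'$ shows that the middle term of (6) is $o(V)$. Proposition 1 d) then gives
$$\sum_{k\ge5}r^kV_k\le C\epsilon s^2 .$$

Let $\Pi_j$ be the projection onto Hermite degree $j$ in $w^{(1)}$, with $w^{(0)}$ held fixed. The addition formula for Hermite polynomials gives
$$\Pi_0Z=F+\sum_kr^kZ_k(w^{(0)}),\qquad \mathbf E(\Pi_1Z)^2=\sum_kk\delta^2r^{2k-2}V_k .$$
Here $k\delta^2r^{2k-2}\le Cr^k$ for all $k$, and it tends to zero for $k\le4$. Put $\Lambda=\Pi_0Z'=\sum_u\pi_u$. Projections are contractions, so (7) yields
$$\mathbf E\big(\Lambda-\mathbf E\Lambda-Y(w^{(0)})\big)^2+\mathbf E(\Pi_1Z')^2\le C\epsilon s^2,\qquad|\mathbf E\Lambda-F|\le\epsilon F. \tag{9}$$

### C. Coupling with Independent Trials

Condition on $w^{(0)}$. Let $\mathcal U$ be the set of candidates, keeping only one state from each pair $\pm u$ when $p$ is even. For $u\in\mathcal U$, let $G_u$ be the standardization of $(X_i^{(1)}(u))_{i\in J_u}$. Then $\xi_u=1_{S_u}(G_u)$, where $S_u$ is an intersection of at most $l$ half-spaces.

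Let $\Sigma$ be the conditional covariance of $(G_u)_{u\in\mathcal U}$, and put $\Delta=\|\Sigma-\mathrm{Id}\|$. We claim that
$$\mathbf E\Delta^2=o(s^2). \tag{10}$$
The diagonal blocks of $\Sigma-\mathrm{Id}$ vanish, and every other block has squared norm at most $l$. By Lemmas 1 c) and 2 at margin $\gamma-b/\omega$, exceptional pairs contribute a negligible multiple of $F^2$.

For regular pairs, put $\Gamma_\tau=\sum_{i,j}\operatorname{cov}(X_i(\mathbf 1),X_j(\tau))^2$. Orthogonality gives $\mathbf E_\tau\Gamma_\tau=Mp^2/\sigma^4\le C\nu$. For given $\tau$, the sum over $j$ depends on $i$ only through $\tau_i$, and each sign occurs at least $n/3$ times. So each row contributes at most $3\Gamma_\tau/n$. Standardization is a contraction, since $\Sigma_0\succeq\mathrm{Id}$. The block therefore has squared norm at most $3l\Gamma_\tau/n$.

Also $\mathbf P(\mathcal C_u\cap\mathcal C_v)\le Ce^{2b}P^2$ by Lemma 1 b). Regular pairs thus contribute at most $Cle^{2b}F^2\nu/n$, which proves (10).

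Enlarging the probability space, write $(G_u)=\Sigma^{1/2}(G_u^*)$, where the $G_u^*$ are independent standard Gaussian vectors given $w^{(0)}$. Note that $\|\Sigma^{1/2}-\mathrm{Id}\|\le\Delta$. Define
$$Z^*=\kappa\sum_{u\in\mathcal U}1_{S_u}(G_u^*).$$
Expand $1_{S_u}=\pi_u+\langle a_u,\cdot\rangle+\zeta_u$, where $\zeta_u$ contains the Hermite terms of degree at least two. Then
$$Z'-Z^*=\Pi_1Z'-\kappa\sum_{\mathcal U}\langle a_u,G_u^*\rangle+\kappa\sum_{\mathcal U}\big[\zeta_u(G_u)-\zeta_u(G_u^*)\big].$$
The first term is controlled by (9). Hölder's inequality gives $|a_u|^2\le2\pi_u^{3/2}$, so by (8) the second has mean square at most $C\sqrt\epsilon F$.

Consider the conditional mean square of the last sum. If two standard Gaussian vectors are jointly Gaussian with cross-covariance $B$, their Hermite terms of degree $k$ have correlation at most $\|B\|_{\rm op}^k$ in modulus. As only $k\ge2$ occurs, the terms with $u\ne v$ contribute at most $3\Delta^2$.

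The term with $u=v$ is at most $\mathbf P\{1_{S_u}(G_u)\ne1_{S_u}(G^*_u)\mid w^{(0)}\}$, because it arises by orthogonal projection. Two jointly Gaussian standard normals at $L^2$ distance $t$ fall on opposite sides of a given level with probability at most $Ct$. Hence this term is at most $Cl\Delta_u$, where $\Delta_u^2=\mathbf E[|G_u-G_u^*|^2\mid w^{(0)}]$.

Since $\sum\Delta_u^2\le\Delta^2$ and $\mathbf E|\mathcal U|\le e^bF$, the expected sum of these diagonal terms is at most $Cl(e^bF\,\mathbf E\Delta^2)^{1/2}=o(s^2)$. Together with (7) and (9), this gives
$$\mathbf E\big(Z-F-(Z^*-\Lambda)-Y(w^{(0)})\big)^2\le C\sqrt\epsilon\,s^2. \tag{11}$$

Finally, let $z=e^{i\theta\kappa/s}-1$. Then
$$\mathbf E\big[e^{i\theta(Z^*-\Lambda)/s}\mid w^{(0)}\big]=e^{-i\theta\Lambda/s}\prod_{\mathcal U}(1+\pi_uz).$$
Both $1+\pi_uz$ and $e^{\pi_uz}$ lie in the unit disk, and they differ by at most $\pi_u^2|z|^2$. So the right side differs from $\exp\{(F/\kappa)(z-i\theta\kappa/s)\}$ by at most
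$$C\theta^2s^{-2}\Big(\sum_u\pi_u^2+|\Lambda-F|\Big).$$
By (8), (9), $V=o(F^2)$, and $\liminf F>0$, the mean of this bound is at most $C\theta^2\sqrt\epsilon$. Multiply by $e^{i\theta Y(w^{(0)})/s}$, take expectations, and use (11) and Proposition 2 d). Letting $n\to\infty$ and then $\epsilon\to0$ proves Proposition 3. □

## V. CONCLUSION

For all degrees $2\le d_n=o(n)$, the threshold found in [1] for the mean is also the threshold for a typical network. The count is concentrated and Gaussian below the critical window and Poisson inside it, and the window has relative width of order $1/n$. The argument does not cover degrees proportional to $n$, where (1) fails, and it gives no rate of convergence.

## APPENDIX A: PROPERTIES OF $g_\tau$

Let $R$ be symmetric with eigenvalues $\rho_i\in(-1,1)$. Consider two standard Gaussian vectors with cross-covariance $R$. In an eigenbasis of $R$, their joint density relative to an independent pair is Mehler's kernel
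$$L_R(x,y)=\prod_i(1-\rho_i^2)^{-1/2}\exp\frac{2\rho_ix_iy_i-\rho_i^2(x_i^2+y_i^2)}{2(1-\rho_i^2)} .$$
For any symmetric $R$, this formula defines $L_{zR}$ analytically for complex $z$ with $|z|\,\|R\|_{\rm op}<1$.

*Lemma A.1:* Let $x,y$ be i.i.d. random vectors with mean $me$, where $|e|=1$ and $m^2\le2n$. Suppose $\mathbf Ee^{\langle\theta,x-me\rangle}\le e^{|\theta|^2/2}$ for all $\theta$. There are absolute constants $\eta_0,C$ such that, if $|z|\,\|R\|_{\rm op}\le\eta_0$,
$$\mathbf E|L_{zR}(x,y)|^2\le\exp\big\{C\big(n|z||\langle e,Re\rangle|+n|z|^2|Re|^2+|z|^2\|R\|^2\big)\big\}.$$

*Proof:* For $\eta_0\le1/4$,
$$\log|L_{zR}|\le(\operatorname{Re}z)\langle x,Ry\rangle+|z|^2\big(\|R\|^2+|Rx|^2+|Ry|^2\big).$$
Put $\tilde x=x-me$ and $\tilde y=y-me$. Then
$$\langle x,Ry\rangle=m^2\langle e,Re\rangle+m\langle Re,\tilde x+\tilde y\rangle+\langle\tilde x,R\tilde y\rangle,\qquad |Rx|^2\le2m^2|Re|^2+2|R\tilde x|^2 .$$
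The hypothesis controls the linear term. For the quadratic terms, let $\|B\|_{\rm op}^2\le1/2$ and let $G$ be an independent standard Gaussian vector. Then
$$\mathbf Ee^{\langle\tilde x,B\tilde y\rangle}\le\mathbf Ee^{|B\tilde y|^2/2}=\mathbf Ee^{\langle G,B\tilde y\rangle}\le\mathbf Ee^{|B^TG|^2/2}\le e^{\|B\|^2}.$$
For small $\eta_0$, Hölder's inequality combines these bounds. □

Define $\eta$ from $R$ as in Section III-B. By Lemma A.1, the $L^2$ norm of $L_{zR}$ is bounded on the disk $|z|\le\eta_0/\eta$. Cauchy's formula therefore bounds the Taylor coefficients $L^{(k)}$ in $z$ and, when $\eta\le\eta_0/2$ and $0\le r\le1$, also the remainders:
$$\|L^{(k)}\|_{L^2}\le C_k\eta^k,\qquad\Big\|L_{rR}-\sum_{j<k}r^jL^{(j)}\Big\|_{L^2}\le C_k\eta^k. \tag{12}$$
Here $L^{(0)}=1$ and $L^{(1)}=\langle x,Ry\rangle$.

*Proof of Lemma 1:* Let $x,y$ be independent, each with the law of $x(\mathbf 1)$ given $A_{\mathbf 1}$. By Proposition 1 b), Lemma A.1 applies to them. We have $g_\tau(r)=\mathbf EL_{rR_\tau}(x,y)$ whenever $r\|R_\tau\|_{\rm op}<1$. So (12) gives b) and the bounds on the coefficients.

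Bonami's inequality [20] states that $\|f\|_{L^k}\le(k-1)^{p/2}\|f\|_{L^2}$ for $k\ge2$ and polynomials $f$ of degree at most $p$ on the cube. Since $\eta_\tau^2$ is a sum of squares of such polynomials, Minkowski's inequality gives
$$\mathbf E_\tau\eta_\tau^k\le(k-1)^{pk/2}(3\nu)^{k/2}.$$
This proves a). As $k$ is arbitrary, Markov's inequality and (1) show that $\eta_\tau>\eta_0/3$ has negligible probability. The event $|q|>q_0$ has probability $e^{-\Omega(n)}$.

By the Cauchy–Schwarz inequality, the rest of c) will follow from
$$\mathbf E_\tau[g_\tau(r)^2;\ |q|\le q_0]\le C^p. \tag{13}$$
Put $\bar q=|q|+\sqrt{p/n}$ and $\varsigma=9\bar q$. Delete at most two coordinates of $\tau$, leaving $n'$ coordinates. For complex $z$,
$$\Big|\prod_i(1+\tau_iz)\Big|\le\exp\big(2n'\bar q|z|+n'|z|^2/2\big).$$
Apply Cauchy's estimate on the circle $|z|=k/(2n'\bar q)$. For $1\le k\le p$, it shows that the $k$th elementary symmetric function of these coordinates has modulus at most $\varsigma^k\binom{n'}k$. Hence, for $i\ne j$,
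$$|\operatorname{cov}(X_i(\mathbf 1),X_i(\tau))|\le2\varsigma^{p-1},\qquad|\operatorname{cov}(X_i(\mathbf 1),X_j(\tau))|\le\frac{2p}n\varsigma^{p-2}.$$
Since $\Sigma_0\succeq\mathrm{Id}$ and $p\ge3$, for $\varsigma\le1/2$ we obtain
$$\|R_\tau\|_{\rm op}\le C\varsigma,\qquad\|R_\tau\|^2\le4n\varsigma^4+C .$$
The same estimate of symmetric functions gives $|\langle e,R_\tau e\rangle|\le\varsigma^3$ and $|R_\tau e|^2\le4p\varsigma^{2p-2}\le C\varsigma^4$.

For $q_0$ small enough and $|q|\le q_0$, Lemma A.1 now gives
$$g_\tau(r)\le e^{C+Cn\varsigma^3}\le Ce^{(nq^2+p)/8}.$$
Since $\mathbf E_\tau e^{nq^2/4}\le\sqrt2$, (13) follows. □

*Proof of Lemma 3:* The variance equals $4^n\mathbf E_\tau\operatorname{cov}(f_{\mathbf 1},f_\tau)$. Trivial $\tau$ contribute at most $\kappa F\,\mathbf E[f_u^2\mid A_u]$. For exceptional $\tau$ the covariance is at most $P^2(g_\tau(1)+1)$, so by Lemmas 1 and 2 they contribute a negligible multiple of $F^2$.

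For regular $\tau$, apply (12) with $k=2$ to the law of $(x,x')$ given $A_{\mathbf 1}$, the unit vector $(e,0)$, and the matrix $R_\tau\oplus R_\tau$. The corresponding $\eta$ is at most $\sqrt2\,\eta_\tau\le\eta_0/2$. By the Cauchy–Schwarz inequality,
$$P^{-2}\operatorname{cov}(f_{\mathbf 1},f_\tau)=\langle a,(R_\tau\oplus R_\tau)a\rangle+O\big(\eta_\tau^2\,\mathbf E[f_u^2\mid A_u]\big).$$
Here $a=\mathbf E[f_{\mathbf 1}\cdot(x,x')\mid A_{\mathbf 1}]$ does not depend on $\tau$, and $|a|^2\le m^2+2n\le4n$. The first term averages to zero over all $\tau$, so its contribution from regular $\tau$ is negligible. The second is handled by $\mathbf E_\tau\eta_\tau^2=3\nu$. □

## APPENDIX B: THE OVERLAP LEMMA

We prove Lemma 2 after two elementary lemmas. Let $\Phi_2(t;\rho)$ be the probability that two standard normals with correlation $\rho$ are both at most $t$. Put
$$\ell=-\log\Phi,\qquad\ell_2=-\log\Phi_2,\qquad \mathcal I(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q).$$
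The function $\ell_2$ is convex in $t$ and decreasing in $\rho$, and $\ell_2(t;0)=2\ell(t)$. For $0\le\rho\le1$ define
$$\vartheta(\rho)=\frac2\pi\arcsin\rho,\qquad k(\rho)=2-\log_2(1+\vartheta(\rho)).$$

*Lemma B.1:*

a) $\sqrt\ell$ is convex. Consequently, for $a,y>0$ and all $t,t_*$,
$$a\ell(t)+y\psi(t_*)(t-t_*)\ge\ell(t_*)(2y-y^2/a).$$

b) For $\rho\ge0$, we have $\ell_2(t;\rho)\ge2\ell(t)/(1+\rho)$ for all $t$, and $\ell_2(t;\rho)\ge k(\rho)\ell(t)$ for $t\ge0$.

*Proof:* a) Let $G$ be standard normal. Given $G<t$, the variable $t-G$ has mean $\mu=\psi+t$ and variance $1-\psi\mu$. A nonnegative variable with log-concave density has variance at most its squared mean [22]. Therefore
$$(2\ell-\psi/\mu)'=\psi\big[(1-\psi\mu)/\mu^2-1\big]\le0 .$$
As $2\ell-\psi/\mu$ vanishes at $+\infty$, it is nonnegative. This is the inequality $2\ell\ell''\ge\ell'^2$, so $\sqrt\ell$ is convex. Its tangent at $t_*$ gives $\psi(t_*)(t-t_*)\ge2\ell(t_*)-2\sqrt{\ell(t_*)\ell(t)}$. Complete the square.

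b) The first bound is Gaussian hypercontractivity for two sets [20], namely $\Phi_2\le\Phi^{2/(1+\rho)}$. For the second, the derivative
$$\frac{\partial}{\partial\alpha}\Phi_2(t;\sin\alpha)=\frac1{2\pi}e^{-t^2/(1+\sin\alpha)}$$
is nondecreasing on $[0,\pi/2]$. So $\Phi_2\le(1-\vartheta)\Phi^2+\vartheta\Phi$, that is,
$$\ell_2\ge\ell-\log\big(\vartheta+(1-\vartheta)e^{-\ell}\big).$$
The right side is concave in $\ell$ and equals $k(\rho)\ell$ at $\ell=0$ and at $\ell=\log2$. □

*Lemma B.2:* Let $0<|q|<1$ and $\iota=\mathcal I(q)/(2\log2)$. Put $k=k(q^2)$ if $q>0$, and $k=2/(1+q^2)$ if $q<0$. Put $a_+=(1+q)k/2$ and $a_-=1-q$. There exist $y_+\in(0,1.4]$ and $y_->0$ such that
$$U_0=2(y_++y_-)-\tfrac12\big[(y_++y_-)^2+\max(q,0)(y_+-y_-)^2\big],\qquad U_1=2(y_++y_-)-\frac{y_+^2}{a_+}-\frac{y_-^2}{a_-}$$
satisfy $\min\{U_0,\ 0.4U_0+0.6U_1\}>2(1-\iota)$.

*Proof:* In the first two cases we take $y_\pm=(1-\iota)(1\pm v)$. Then $U_j=4(1-\iota)-2(1-\iota)^2(1+D_j)$, where
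$$D_0=\max(q,0)v^2,\qquad D_1=\frac{(q-v)^2}{1-q^2}+\Big(\frac2k-1\Big)\frac{(1+v)^2}{2(1+q)} .$$
It suffices that $D_0$ and $0.4D_0+0.6D_1$ be less than $\iota/(1-\iota)$. The series $\mathcal I(q)=\sum_{j\ge1}q^{2j}/(2j(2j-1))$ has positive coefficients, and it gives
$$\frac{\iota}{(1-\iota)q^2}\ge0.36+0.19q^2+0.11q^4+0.07q^6. \tag{14}$$

*Case 1: $q<0$.* Take $v=q$. Then $D_0=0$ and $0.6D_1\le0.3q^2$.

*Case 2: $0<q\le0.82$.* Take $v=3q/4$. Then $y_+\le1+0.75q-0.36q^2<1.4$, and $D_0/q^2=9q/16<0.36+0.19q^2$.

The function $2/k=1/(1-\log_4(1+\vartheta))$ is increasing and convex in $\vartheta$, hence convex in $\rho$. It equals $1$ at $\rho=0$ and is below $1.385$ at $\rho=0.82^2$. Thus $2/k-1\le0.58q^2$. Also $(1+v)^2/(2(1+q))\le0.5+0.27q$. Therefore
$$\frac{0.4D_0+0.6D_1}{q^2}\le0.174+0.319q+\frac{0.0375}{1-q^2}\le0.174+0.319q+0.0375(1+q^2+q^4)+0.115q^6 .$$
The right side of (14) exceeds this by at least
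$$0.1485-0.319q+0.1525q^2+0.042q^4\ge0.133-0.319q+0.2q^2 ,$$
where we used $q^4\ge1.2q^2-0.36$. The last quadratic has negative discriminant, so it is positive.

*Case 3: $q>0.82$.* Write $q=1-2r^2$ with $0<r<0.3$, and put $z=\sqrt{1-q^2}=2r\sqrt{1-r^2}$. Then $k-1=-\log_2(1-t)$, where
$$t=\frac2\pi\arcsin\frac z{\sqrt2}\ge0.45z+0.0375z^3 .$$
Three terms of the logarithmic series give
$$k-1\ge0.649z+0.146z^2+0.097z^3\ge0.64z+0.2z^2\ge1.22r+0.72r^2 .$$
Hence $a_+=(1-r^2)k\ge1+r(1.22-0.28r-1.22r^2-0.72r^3)\ge1+r$.

Take $y_+=1+r/2$ and $y_-=\sqrt{1.86\,r^3}\le3r/4$. We have
$$\log2-\mathcal I(q)\le r^2\log(e/r^2)\le4e^{-3/4}r^{3/2}\le2y_-\log2 ,$$
so $2(1-\iota)\le1+2y_-$. Finally,
$$U_0-1-2y_-=r^2\big[(y_+-y_-)^2-\tfrac14-1.86r\big]\ge r^2(0.925^2-0.808)>0,$$
$$U_1-1-2y_-\ge r\Big(0.07-\frac r{4(1+r)}\Big)>0.\qquad\square$$

*Proof of Lemma 2:* There are $n+1$ possible overlaps, and the fraction of $\tau$ with overlap $q$ is at most $e^{-n\mathcal I(q)}$. It is therefore enough to take a sequence of nontrivial $\tau$ whose overlaps converge to some $q\ne0$, and to show along a subsequence that
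$$\limsup n^{-1}\log g_\tau(1)<\mathcal I(q). \tag{15}$$
We may assume that the parity of $p$ is constant, that $d$ is constant or tends to infinity, and that $h^2/n$ converges. We may also assume that $-n^{-1}\log P\to L\le\log2$. If $p$ is even, replacing $\tau$ by $-\tau$ lets us assume $q>0$.

Let $D$ be the smaller of the two sets on which $\tau$ is constant. Let $N=|I\cap D|$ for uniformly random $I$, with mean $\bar N=p|D|/n$. The correlation of $\mathcal E(\mathbf 1)$ and $\mathcal E(\tau)$ is $\rho_\tau=\operatorname{sgn}(q)\mathbf E(-1)^N$. Both energies exceed $h$ when both states are stable, so
$$\mathbf P(A_{\mathbf 1}\cap A_\tau)\le\exp\{-h^2/(1+\rho_\tau)\}, \tag{16}$$
and the probability is zero if $\rho_\tau=-1$.

*Case 1: $\bar N\to0$.* Here $|q|=1$ and $\mathcal I(q)=\log2$. If $L<\log2$, use $g_\tau(1)\le1/P$. Otherwise $h\ge\sqrt n/9$ by (2). If $q=-1$, then $1+\rho_\tau\le2\bar N\to0$ and (16) suffices.

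Let $q=1$. Then
$$\sigma\sum_{i\in D}\big(X_i(\mathbf 1)+X_i(\tau)\big)=\langle a,w\rangle,\qquad a_I=2N\,1\{N\text{ even}\}.$$
Since $\mathbf EN(N-1)\le\bar N^2$, we have $\sum a_I\le2M\bar N^2$ and $|a|^2\le8M\bar N^2$. Stability of both states forces $\langle a,w\rangle>2|D|\mathcal B=2\bar Nh\sqrt M$. Given $A_{\mathbf 1}$, the mean of $\langle a,w\rangle$ is at most $2\bar N^2m\sqrt M$. Proposition 1 b) gives
$$\mathbf P(A_\tau\mid A_{\mathbf 1})\le e^{-(h-\bar Nm)^2/4}=e^{-\Omega(n)},$$
and (15) follows.

*Case 2: $\liminf\bar N>0$ and $d\to\infty$.* For each fixed $t$ we have $\mathbf P\{T>t\}\Phi(t)^n\le P\le e^{-h^2/2}$. Taking $t$ large shows that $L=\lim h^2/(2n)$.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [21]. Writing $\pi_i$ for their parameters,
$$|\rho_\tau|=\prod_i|1-2\pi_i|\le e^{-2\operatorname{var}N}\le e^{-\bar N/2}.$$
Let $\bar\rho=\limsup e^{-\bar N/2}<1$. By (16), the left side of (15) is at most $2L\bar\rho/(1+\bar\rho)<\log2$. This settles $|q|=1$. If $|q|<1$, then $\bar N\to\infty$, so $\bar\rho=0$ and (15) holds again.

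*Case 3: $\liminf\bar N>0$ and $d$ is fixed.* Now $|q|<1$, and $\gamma$ converges to a limit that we also call $\gamma$. By Laplace's method, $L=\min_t[(t+\gamma)^2/(2d)+\ell(t)]$. Let $t_*$ be the minimizer and $\lambda=\psi(t_*)$. Then
$$t_*+\gamma=d\lambda,\qquad L=L_0+L_1,\qquad L_0=d\lambda^2/2,\qquad L_1=\ell(t_*).$$
The decreasing function $\psi^2+\ell$ exceeds $0.71$ at $0.42$, and is at most $L\le\log2$ at $t_*$. So $t_*>0.42$, and
$$\lambda<0.552,\qquad L_1<0.412<0.6\log2. \tag{17}$$

Write $X=X(\mathbf 1)$ and $\tilde X=X(\tau)$. For $i\neq j$,
$$\operatorname{cov}(X_i,\tilde X_i)=\tau_iq^d+o(1),\qquad\operatorname{cov}(X_i,\tilde X_j)=\tau_i\tau_j\frac dn\big(q^{d-1}+o(1)\big).$$
The classes $\{i:\tau_i=\pm1\}$ have limiting proportions $\alpha_\pm=(1\pm q)/2$. In each class, subtract from $X$ and $\tilde X$ their averages over that class. By permutation symmetry, the two centered arrays are independent of each other and of the four averages. Each has the law of the centered version of i.i.d. standard normal pairs, with correlation tending to $\pm q^d$.

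Consider one class, of size $n'$ and correlation $\rho$. Let $\Psi(z_1,z_2)$ be the probability that all centered $X_i$ exceed $-z_1$ and all centered $\tilde X_i$ exceed $-z_2$. This function is increasing, symmetric, and log-concave. Hence $\Psi(z_1,z_2)\le\Psi(z,z)$ for $z=(z_1+z_2)/2$.

Fix $\mu>0$ and put $t=z-(1+\rho)\mu$. For i.i.d. pairs, both sample averages exceed $(1+\rho)\mu$ with probability $e^{-n'(1+\rho)\mu^2+o(n)}$, independently of the centered array. Therefore
$$\Phi_2(t;\rho)^{n'}\ge\Psi(z,z)\,e^{-n'(1+\rho)\mu^2+o(n)} .$$
Uniformly in $z_1,z_2$, this gives
$$\log\Psi(z_1,z_2)\le n'\Big[\mu(z_1+z_2)-(1+\rho)\mu^2-\inf_t\{\ell_2(t;\rho)+2\mu t\}\Big]+o(n). \tag{18}$$
The infimum is continuous in $\rho$, since the function minimized is convex and coercive in $t$ and continuous in $\rho$.

Take $y_\pm$ from Lemma B.2. Apply (18) in each class, with $\mu_\pm=\lambda y_\pm/(2\alpha_\pm)$ and with $z_1,z_2$ the class averages minus $\gamma$. Then integrate over the averages. Writing $\mu_i$ for the value of $\mu$ on the class of $i$,
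$$\log\mathbf Ee^{\sum_i\mu_i(X_i+\tilde X_i)}=\sum_i(1+\tau_iq^d)\mu_i^2+\frac dn\Big[\Big(\sum_i\mu_i\Big)^2+q^{d-1}\Big(\sum_i\tau_i\mu_i\Big)^2\Big]+o(n).$$
The first sum cancels the quadratic terms in (18), and we obtain
$$\limsup\frac1n\log\mathbf P(A_{\mathbf 1}\cap A_\tau)\le\frac{L_0}2\big[(y_++y_-)^2+q^{d-1}(y_+-y_-)^2\big]-\sum_\pm\inf_t\big\{\alpha_\pm\ell_2(t;\pm q^d)+\lambda y_\pm(t+\gamma)\big\}. \tag{19}$$

If $q<0$ then $d$ is even. So in all cases $0\le q^d\le q^2$ and $q^{d-1}\le\max(q,0)$. We claim that (19) remains true with $a_\pm\ell(t)$ in place of $\alpha_\pm\ell_2(t;\pm q^d)$.

For the minus sign this follows from $\ell_2(t;-q^d)\ge2\ell(t)$. For the plus sign, first replace $q^d$ by $q^2$, using monotonicity. If $q<0$, apply the first bound of Lemma B.1 b). If $q>0$, the convex function being minimized has derivative
$$-2\varphi(0)\frac{1+q}{1+\vartheta(q^2)}+\lambda y_+<-0.797+0.552\cdot1.4<0$$
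at $t=0$, because $\vartheta(q^2)\le q$. Its minimum is thus attained at some $t\ge0$, where the second bound applies. This proves the claim.

By Lemma B.1 a) and $\lambda(t_*+\gamma)=2L_0$, each infimum is at least $2L_0y_\pm+L_1(2y_\pm-y_\pm^2/a_\pm)$. Consequently,
$$\limsup n^{-1}\log g_\tau(1)\le L_0(2-U_0)+L_1(2-U_1).$$
Since $U_0\le2$, we may raise $L_0$ to $\log2-L_1$. The bound is then linear in $L_1$, which lies in $[0,0.6\log2]$ by (17). By Lemma B.2 it is at most
$$\big(2-\min\{U_0,\ 0.4U_0+0.6U_1\}\big)\log2<2\iota\log2=\mathcal I(q).$$
This is (15). □
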